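# ProxSGD in High Dimension: A Complexity Gap between ℓ₁ Regularization and ℓ₁ Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to train a sparse model with $n$ weights. The loss is nonnegative, smooth and nonconvex, each coordinate of the gradient noise is sub-Gaussian, and the goal is a proximal gradient of Euclidean norm at most $\varepsilon$. With the other parameters fixed, the standard bound is $O(n\varepsilon^{-4})$. We show that ProxSGD, with suitable constant learning rates and arbitrary diagonal gains in a fixed range, needs only $O(\varepsilon^{-4}+\varepsilon^{-2}\log n)$ gradients under an $\ell_1$ penalty and $O(\varepsilon^{-6}\log n)$ under an $\ell_1$ constraint. The exponent 6 cannot be improved. For small $\varepsilon$ and $n\ge\varepsilon^{-2}$, every randomized algorithm that observes gradients with fresh Gaussian noise needs this many in the worst case, up to powers of $\log(1/\varepsilon)$. The leading term for the penalty is also optimal up to logarithmic factors, provided that the dimension and the sparsity level allowed by the penalty are at least polylogarithmic.

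## 1 Introduction

This paper concerns the cost of training a structured model by solving

$$\underset{x\in\mathbb X\subseteq\mathbb R^n}{\text{minimize}}\quad F(x)\triangleq f(x)+r(x).\tag{1}$$

The loss $f$ is smooth, possibly nonconvex, and accessible through stochastic gradients. The regularizer $r$ and the set $\mathbb X$ are convex and known.

Yang et al. (2020) introduced ProxSGD for (1). It combines momentum, a proximal step with coordinatewise gains, and a relaxed update of the weights. They proved that its limit points are stationary, observed that an $\ell_1$ penalty removes over 90% of the weights of their networks, and left the convergence rate open. They also listed faster training among the purposes of sparsity.

Rates are now known for proximal SGD (Davis & Drusvyatskiy, 2019), for momentum methods (Ghadimi et al., 2020; Gao et al., 2024), and for a variant that identifies the sparsity pattern (Qiu et al., 2023). These bounds are of order $\varepsilon^{-4}$ times the total variance of the gradient, which is optimal for unstructured problems (Arjevani et al., 2023). If each weight receives noise of variance $\sigma^2$, however, the total variance is $n\sigma^2$. The bounds thus charge for every weight, including those that are pruned.

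Logarithmic dependence on $n$ is known in other settings. Agarwal et al. (2012) and Steinhardt et al. (2014) obtain it for convex sparse estimation under conditions on the curvature or the design. Closest to our question, Xie et al. (2024) obtain $O(\varepsilon^{-4}\log n)$ for nonconvex problems using non-Euclidean proximal terms, with stationarity measured in the maximum norm; see also Xie et al. (2025). A residual in that norm can be $\sqrt n$ times smaller than the Euclidean one.

We keep the Euclidean criterion and the update rule of ProxSGD, and consider the two usual ways to ask for sparsity. The first is regularization,

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)+\mu\|x\|_1,\tag{2}$$

and the second is an explicit constraint,

$$\underset{\|x\|_1\le R}{\text{minimize}}\quad f(x).\tag{3}$$

Duality suggests that the two are interchangeable. We show that their worst-case complexities have different exponents. For smooth nonnegative losses and coordinatewise sub-Gaussian noise, ProxSGD with bounded gains solves (2) with a leading term of order $\varepsilon^{-4}$ that contains no $n$ (Theorem 1). It solves (3) with order $\varepsilon^{-6}\log n$ gradients (Theorem 2). Our main result is that, in sufficiently high dimension and with fresh noise at every query, no algorithm improves the latter bound by more than logarithmic factors (Theorem 3). The same theorem gives a lower bound for (2) when $\mu$ is small enough.

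## 2 The ProxSGD algorithm in high dimension

**Background and setup.** Unmarked norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line. The following assumptions hold throughout.

- $f:\mathbb R^n\to[0,\infty)$ has an $L$-Lipschitz gradient.
- The initial point $x_0\in\mathbb X$ satisfies $F(x_0)\le\Delta$.
- A query at $x_t$ returns $g_t=\nabla f(x_t)+\xi_t$. Conditionally on the past, $\mathbb E\exp(\lambda\xi_{t,j})\le\exp(\lambda^2\sigma^2/2)$ for every coordinate $j$ and every $\lambda\in\mathbb R$. The coordinates need not be independent.

We call $x\in\mathbb X$ *$\varepsilon$-stationary* if $\|\mathcal G(x)\|\le\varepsilon$, where

$$\mathcal G(x)\triangleq L(x-x^+),\qquad x^+\triangleq\arg\min_{y\in\mathbb X}\Big\{\langle\nabla f(x),y\rangle+\frac L2\|y-x\|^2+r(y)\Big\}.$$

Since proximal maps are nonexpansive, $\mathcal G$ is $3L$-Lipschitz, and for (2) we have $\|\mathcal G(x)\|\le\operatorname{dist}(0,\partial F(x))$. Put

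$$K\triangleq\frac{L\Delta}{\varepsilon^2},\qquad s\triangleq\frac{L\Delta}{\mu^2},\qquad 
n_{\rm eff}\triangleq\begin{cases}\min\{n,s\}&\text{for (2)},\\ \min\{n,(LR/\varepsilon)^2\log(2n)\}&\text{for (3)}.\end{cases}$$

We assume $K\ge3$, and set $s=\infty$ if $\mu=0$. The number $s$ is a sparsity level. Indeed, smoothness and nonnegativity imply

$$\|\nabla f(x)\|^2\le2Lf(x),\tag{4}$$

so a stationary point of (2) with objective value at most $\Delta$ has at most $2s$ nonzero weights.

**The algorithm.** We use constant learning rates $\rho\in(0,1]$ for the momentum and $\gamma=\rho/16$ for the weights. The gain $\tau_t$ is any vector in $[L,\kappa L]^n$, for a fixed $\kappa\ge1$. It may depend on all samples so far, including the current one. In particular, it may be the gain of ADAM clipped to this range.

> **Algorithm 1** ProxSGD (Yang et al., 2020)
>
> Set $v_{-1}=0$. For $t=0,\dots,T-1$:
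>
> 1. Query $g_t$ at $x_t$.
> 2. Set $v_t=(1-\rho)v_{t-1}+\rho g_t$.
> 3. Set $\hat x_t=\arg\min_{x\in\mathbb X}\{\langle v_t,x\rangle+\frac12\sum_j\tau_{t,j}(x_j-x_{t,j})^2+r(x)\}$.
> 4. Set $x_{t+1}=x_t+\gamma(\hat x_t-x_t)$.
>
> Return $\bar x$, drawn uniformly from $\hat x_0,\dots,\hat x_{T-1}$.

**Convergence under regularization.** Thresholding an averaged gradient suppresses noise on inactive coordinates, as in dual averaging (Xiao, 2010). The number of active coordinates can be bounded through the size of the gradient, as for the Lasso (Bickel et al., 2009). The next theorem uses both ideas along a nonconvex trajectory.

**Theorem 1.** *Consider (2) with $\mu>0$. Let $\delta\in(0,1)$ and*

$$\frac1\rho=1+\frac{2\sigma\sqrt T}{\mu}+\frac{32\sigma^2}{\mu^2}\log\frac{2nT}{\delta}.$$

*There is an event $\mathcal A$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[\operatorname{dist}(0,\partial F(\bar x))^2\,1_{\mathcal A}\big]\le\frac{C\kappa^2L\Delta}{\rho T},\qquad 
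\mathbb E\big[\|\bar x\|_0\,1_{\mathcal A}\big]\le Cs\Big(1+\frac{\kappa^2}{\rho T}\Big).$$

*Proof outline.* On $\mathcal A$, the noise in the momentum stays below $\mu/4$ in every coordinate. It is then harmful only where the averaged true gradient exceeds $\mu/4$. This set of coordinates depends on the noise, so we track the coordinatewise product of gradient and noise. This keeps $\log n$ out of the leading term. Appendix A gives the full proof.

For fixed $\kappa$, taking $\delta=1/8$ and applying Markov's inequality gives an $\varepsilon$-stationary point with probability at least $3/4$ after

$$T=O\Big(K+\frac{\sigma^2}{\mu^2}K^2+\frac{\sigma^2}{\mu^2}K\log(2n+\sigma/\mu)\Big)\tag{5}$$

iterations.

**Convergence under a constraint.** The multiplier of the constraint in (3) may vanish, so there is no fixed threshold below which noise is harmless.

**Theorem 2.** *For (3) and every $\rho\in(0,1]$,*

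$$\mathbb E\|\mathcal G(\bar x)\|^2\le C\kappa^2\Big(\frac{L\Delta}{\rho T}+\min\big\{\rho n\sigma^2,\ LR\sigma\sqrt{\rho\log(2n)}\big\}\Big).$$

*With the minimum replaced by $\rho n\sigma^2$, the bound also holds for (2).*

*Proof outline.* Every update direction has $\ell_1$ norm at most $2R$, so the noise can be measured in the maximum norm. Appendix A gives the full proof.

Choosing $1/\rho=1+C\kappa^4\sigma^2n_{\rm eff}/\varepsilon^2$ shows that, for fixed $\kappa$, problem (3) is solved with probability at least $3/4$ in

$$T=O\big(K(1+\sigma^2n_{\rm eff}/\varepsilon^2)\big)\tag{6}$$

iterations. By (5) and the last sentence of Theorem 2, the bound (6) also holds for (2) whenever $\log(2n+\sigma/\mu)\le K$.

**Examples.** Suppose that the inputs satisfy $\|a\|_\infty\le1$ and $\mathbb Eaa^T\preceq I$. Let the loss of a scalar prediction be nonnegative, with first and second derivatives bounded by 1 in absolute value. For linear predictions, both theorems apply with $L=\sigma=1$, although the total variance can be of order $n$.

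Theorem 2 also covers deep networks under the constraint (3), because its proof uses the assumptions only on $\mathbb X$, together with $\|\nabla f(x_0)\|^2\le2L\Delta$. Take a fully connected tanh network without biases, and let $C'$ depend only on its depth and on $R$. On $\mathbb X$, all hidden vectors and backpropagated vectors have norm at most $C'$, so each coordinate of a sample gradient is bounded by $C'$. Now differentiate along a unit direction whose first-layer component is $V$. Induction over the layers bounds the first two derivatives of every layer by $C'(1+\|Va\|)$ and $C'(1+\|Va\|)^2$. Since $\mathbb E\|Va\|^2\le1$, the quantities $L$, $\sigma$ and $\|\nabla f\|$ are bounded independently of the width and the input dimension.

**The role of momentum.** Thresholding alone does not give these rates. Setting $\rho=\gamma=1$ and using the scalar gain $1/\eta_t$ gives plain proximal SGD,

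$$x_{t+1}=\operatorname{soft}_{\eta_t\mu}(x_t-\eta_tg_t),\tag{7}$$

where $\operatorname{soft}_\lambda(y)=\operatorname{sign}(y)\max\{|y|-\lambda,0\}$ acts coordinatewise.

**Proposition 1.** *For every $n\ge2$ there is an instance of (2), with $\mu=\sigma=1$ and $L,\Delta\le C$, with the following property. For any deterministic nonincreasing steps $\eta_t>0$, with probability at least $1-\sqrt n\,e^{-(n-1)/1250}$, the iterates (7) satisfy $\|\mathcal G(x_t)\|\ge1$ for all $t\le\sqrt{n-1}/20$.*

The proof is in Appendix C. On the same instance, ProxSGD reaches any fixed accuracy in $O(\log n)$ iterations. The proposition concerns one query per step and does not exclude averaging by large minibatches.

## 3 Lower bounds

We now allow any randomized algorithm. It adaptively queries $T$ points of $\mathbb R^n$, which need not be feasible, and then returns a point of $\mathbb X$. Each answer is the gradient plus an independent $N(0,\sigma^2I)$ vector.

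**Theorem 3.** *There are absolute constants $c,C>0$ for which the following holds. Consider either*

- *problem (2), with $\ell=\log(K+\sigma/\varepsilon)$, $\nu=3$ and $s\ge C\ell^4$; or*
- *problem (3), with $\ell=\log(K+(\sigma+LR)/\varepsilon)$, $\nu=7$ and $\Delta\le LR^2$.*

*Assume $K\ge C\ell^\nu$ and $n\ge C\ell^2$. For every algorithm with*

$$T\le\frac{c}{\ell^{2\nu}}\,K\Big(1+\frac{\sigma^2n_{\rm eff}}{\varepsilon^2}\Big),$$

*there is a loss satisfying the assumptions of Section 2, with $x_0=0$, on which the output fails to be $\varepsilon$-stationary with probability at least $3/4$.*

This matches (6) up to the factor $\ell^{2\nu}$. The full proof is in Appendix B.

### 3.1 The hard instance: reusing the sparsity budget

The instances of Carmon et al. (2020) and Arjevani et al. (2023) force an algorithm to discover about $K$ hidden directions in sequence. Their stationary points have a component along every one of these directions. A sparsity budget would have to be divided among them, which would make each direction easy to estimate.

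We keep the sequential discovery, but let every stage use nearly the whole budget and then release it. The hidden vectors, called keys, sit at the nodes of a binary tree. Once the keys of two siblings are in place, the gradient reveals the key of their parent. Putting that key in place switches off its subtree and preserves the decrease in loss earned there. The coordinates used by the subtree are then free for the next one.

A key at height $h$ has length of order $2^{h/2}$, so it can smoothly hold the decrease earned by $2^h$ leaves. Only two blocks of coordinates per height are needed. The traversal is the classical pebbling of a tree (Paterson & Hewitt, 1970), and the self-similar scaling is in the spirit of Whitney (1935).

Up to logarithmic factors there are $K$ leaves, and each is an estimation problem of dimension $n_{\rm eff}$. For (3), this is the familiar effective dimension of an $\ell_1$ ball at resolution $\varepsilon/L$ (Donoho & Johnstone, 1994).

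### 3.2 Consequences: regularization versus constraints

**Corollary 1.** *Fix $L,\Delta,\sigma,\mu,R>0$ and $\kappa$, and let $\varepsilon\to0$ with $\varepsilon^{-2}\le n\le\exp(\varepsilon^{-2})$. ProxSGD solves (2) with $O(\varepsilon^{-4})$ queries. In the oracle model above, the worst-case complexity of (3) is $\varepsilon^{-6}\log n$ up to powers of $\log(1/\varepsilon)$, and ProxSGD attains it.*

*Proof.* Use (5) and (6), and apply Theorem 3 with $\min\{\Delta,LR^2\}$ in place of $\Delta$. For $n\ge\varepsilon^{-2}$, the value of $n_{\rm eff}$ for (3) is within a factor $O(\log(1/\varepsilon))$ of $\varepsilon^{-2}\log n$. □

The gap persists when the two formulations are given comparable radii. The initial sublevel set of (2) lies in the $\ell_1$ ball of radius $R=\Delta/\mu$. With this radius, the high-dimensional stochastic terms are those of Table 1.

| formulation | leading stochastic term |
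|---|---|
| no structure | $n\sigma^2K/\varepsilon^2$ |
| penalty $\mu\Vert x\Vert_1$ | $(\sigma/\mu)^2K^2$ |
| constraint $\Vert x\Vert_1\le\Delta/\mu$ | $(\sigma/\mu)^2K^3\log n$ |

Table 1: Complexities up to logarithmic factors, under the conditions of (6) and Theorem 3. The last two rows assume $n_{\rm eff}<n$.

The case $\mu=\sigma=0$ of Theorem 3 gives a by-product. Gradient descent is optimal among gradient-based methods, up to logarithmic factors, already in dimension $O(\log^2K)$. The instance of Carmon et al. (2020) has dimension polynomial in $K$, while faster methods using function values exist in fixed dimension (Vavasis, 1993; Bubeck & Mikulincer, 2020).

## 4 Concluding Remarks

For smooth nonnegative losses with coordinatewise sub-Gaussian noise, momentum allows ProxSGD to replace the number of weights by an effective dimension. Under an $\ell_1$ penalty this dimension is independent of the accuracy. Under an $\ell_1$ constraint it grows like $\varepsilon^{-2}$ until it reaches $n$, and Theorem 3 shows that the resulting cost is unavoidable in our oracle model.

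The lower bounds do not cover methods that evaluate one sample at several points or compute full gradients of a finite sum. We have not optimized their logarithmic factors. We also leave open whether the last term of (5) is optimal, and the complexity of (2) when $s$ is below the polylogarithmic threshold.

## A Appendix: Proofs of Theorems 1 and 2

Split the momentum as $v_t=p_t+z_t$, where $p_{-1}=z_{-1}=0$ and

$$p_t=(1-\rho)p_{t-1}+\rho\nabla f(x_t),\qquad z_t=(1-\rho)z_{t-1}+\rho\xi_t.$$

Each $z_{t,j}$ is sub-Gaussian with variance proxy $\rho^2\sigma^2\sum_{i\ge0}(1-\rho)^{2i}\le\rho\sigma^2$. Define

$$d_t=\hat x_t-x_t,\qquad b_t=p_t-\nabla f(x_t),\qquad A_t=\langle p_t,d_t\rangle+r(\hat x_t)-r(x_t),$$

$$D_k=L^2\sum_{t<k}\|d_t\|^2,\qquad B_k=\sum_{t\le k}\|b_t\|^2.$$

Over a finite horizon, the iterates are bounded by an affine function of $\sum_t\|\xi_t\|$, so all expectations below are finite.

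**Lemma 1.** *On any trajectory satisfying*

$$LA_t\le-\tfrac14L^2\|d_t\|^2+E_t\quad\text{for all }t<k,\tag{8}$$

*for some numbers $E_t$, we have*

$$\frac{16L}\rho F(x_k)+\frac{D_k}{16}+13B_k\le\frac{48L\Delta}\rho+\sum_{t<k}E_t.\tag{9}$$

*Proof.* For $t\ge1$, $b_t=(1-\rho)(b_{t-1}+\nabla f(x_{t-1})-\nabla f(x_t))$. Since $\gamma=\rho/16$, convexity of the square gives

$$\|b_t\|^2\le(1-\rho)\|b_{t-1}\|^2+\rho L^2\|d_{t-1}\|^2/256.$$

By (4), $\|b_0\|^2\le2L\Delta$. Summing yields

$$B_k\le2L\Delta/\rho+D_k/256.\tag{10}$$

Smoothness of $f$ and convexity of $r$ give

$$\frac{16L}\rho\big(F(x_{t+1})-F(x_t)\big)\le LA_t+L\|b_t\|\|d_t\|+\frac{L^2}{32}\|d_t\|^2\le E_t+3\|b_t\|^2-\frac{L^2}8\|d_t\|^2.$$

The last step uses (8) and $L\|b\|\|d\|\le3\|b\|^2+L^2\|d\|^2/12$. Sum over $t<k$, add $13B_k$ to both sides, and bound the resulting $16B_k$ on the right by (10). □

**Proof of Theorem 1.** Let $\theta$ be the first $t$ with $\|z_t\|_\infty>\mu/4$, and let $\mathcal A=\{\theta\ge T\}$. A union bound gives

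$$\mathbb P(\mathcal A^c)\le2nT\exp\big(-\mu^2/(32\rho\sigma^2)\big)\le\delta.$$

*Step 1: one iteration.* Fix $t<\theta$ and drop the time index. Call coordinate $j$ *active* if $|p_j|>\mu/4$. Let $E_t$ be the sum of $z_j^2$ over the active coordinates.

For every $j$, optimality of $\hat x$ gives $-v_j-\tau_jd_j\in\mu\,\partial|\hat x_j|$. Hence the contribution of $j$ to $A_t$ is at most $-\tau_jd_j^2-z_jd_j$.

If $j$ is inactive, then $|v_j|\le\mu/2$. For $x_j\ge0$ this gives $\hat x_j=\max\{0,x_j-(v_j+\mu)/\tau_j\}$, and the case $x_j\le0$ is symmetric. Therefore

$$|\hat x_j|-|x_j|=-|d_j|,\qquad\tau_j|d_j|\le\tfrac32\mu,\qquad\tau_j|d_j|\ge\tfrac12\mu\ \text{ if }\hat x_j\ne0.\tag{11}$$

The contribution of an inactive coordinate is thus at most $-\frac34\mu|d_j|\le-\frac12\tau_jd_j^2$. Altogether, $A_t\le-\frac L2\|d_t\|^2+\sqrt{E_t}\|d_t\|$, which implies (8).

Next consider $\operatorname{dist}(0,p_j+\mu\,\partial|\hat x_j|)$. For active $j$, it is at most $\tau_j|d_j|+|z_j|$. For inactive $j$, it is zero if $\hat x_j=0$, and otherwise at most $\frac54\mu\le3\tau_j|d_j|$. Since $\|\nabla f(\hat x_t)-p_t\|\le L\|d_t\|+\|b_t\|$, we obtain

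$$\operatorname{dist}(0,\partial F(\hat x_t))\le4\kappa L\|d_t\|+\|b_t\|+\sqrt{E_t}.\tag{12}$$

Counting the active coordinates and using (11) for the others also gives

$$\mu^2\|\hat x_t\|_0\le16\|p_t\|^2+4\kappa^2L^2\|d_t\|^2.\tag{13}$$

*Step 2: noise on the active coordinates.* Let $m_t=p_t\odot z_t$ be the coordinatewise product, so that $E_t\le16\|m_t\|^2/\mu^2$. The identity $(1-\rho)p_t=(1-\rho)p_{t-1}-\rho b_t$ gives

$$m_t=(1-\rho)m_{t-1}-\rho\,b_t\odot z_{t-1}+\rho\,p_t\odot\xi_t.$$

The vectors $p_t,b_t$ and the event $\{t\le\theta\}$ are determined before $\xi_t$ is drawn. On this event $\|z_{t-1}\|_\infty\le\mu/4$, so

$$\mathbb E\big[\|m_t\|^2\mid\text{past}\big]\le(1-\rho)\|m_{t-1}\|^2+\frac{\rho\mu^2}{16}\|b_t\|^2+\rho^2\sigma^2\|p_t\|^2.$$

Multiply by $1_{\{t\le\theta\}}$, use $1_{\{t\le\theta\}}\le1_{\{t-1\le\theta\}}$ in the first term, and sum over $t<k$. For $k\le T$ this yields

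$$\mathbb E\sum_{t<k\wedge\theta}E_t\le\mathbb EB_{k\wedge\theta}+\frac{16\rho\sigma^2}{\mu^2}\,\mathbb E\sum_{t<k,\ t\le\theta}\|p_t\|^2.\tag{14}$$

*Step 3: closing the estimate.* Let $\Phi=\max_{k\le T}\mathbb EF(x_{k\wedge\theta})$. Summing $\|p_t\|^2\le(1-\rho)\|p_{t-1}\|^2+\rho\|\nabla f(x_t)\|^2$ and using (4), we get

$$\mathbb E\sum_{t<T,\ t\le\theta}\|p_t\|^2\le2LT\Phi.\tag{15}$$

Since $4\rho^2\sigma^2T\le\mu^2$, the last term of (14) is at most $8L\Phi/\rho$. Lemma 1 at time $k\wedge\theta$ now gives

$$\frac{16L}\rho\mathbb EF(x_{k\wedge\theta})+\frac1{16}\mathbb ED_{k\wedge\theta}+12\,\mathbb EB_{k\wedge\theta}\le\frac L\rho(48\Delta+8\Phi).$$

Maximizing over $k$ shows that $\Phi\le6\Delta$. Consequently $D_{T\wedge\theta}$, $B_{T\wedge\theta}$ and $\sum_{t<T\wedge\theta}E_t$ all have expectation at most $CL\Delta/\rho$. The first claim follows by squaring (12) and averaging over $t$. The second follows from (13) and (15). □

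**Proof of Theorem 2.** Put $E_t=\min\{\|z_t\|^2,2LR\|z_t\|_\infty\}$ for (3), and $E_t=\|z_t\|^2$ for (2). If $e$ is a difference of two feasible points, then

$$L|\langle z_t,e\rangle|\le\tfrac14L^2\|e\|^2+E_t.\tag{16}$$

Optimality of $\hat x_t$ gives $A_t\le-L\|d_t\|^2-\langle z_t,d_t\rangle$, so (8) holds for all $t$.

Let $e=\hat x_t-x_t^+$. Adding the variational inequalities that characterize $\hat x_t$ and $x_t^+$ gives

$$L\|e\|^2\le\langle Ld_t-\tau_t\odot d_t-b_t-z_t,\,e\rangle.$$

By (16) and Young's inequality, $L^2\|e\|^2\le2(\kappa L\|d_t\|+\|b_t\|)^2+2E_t$. Moreover,

$$\|\mathcal G(\hat x_t)\|\le\|\mathcal G(x_t)\|+3L\|d_t\|\le4L\|d_t\|+L\|e\|.$$

Lemma 1 therefore yields

$$\sum_{t<T}\|\mathcal G(\hat x_t)\|^2\le C\kappa^2\Big(\frac{L\Delta}\rho+\sum_{t<T}E_t\Big).$$

To finish, use $\mathbb E\|z_t\|^2\le\rho n\sigma^2$ and $\mathbb E\|z_t\|_\infty\le\sigma\sqrt{2\rho\log(2n)}$. □

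## B Appendix: Proof of Theorem 3

### B.1 Construction

Fix a nonincreasing $C^\infty$ function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $q\ge0$, put

$$\alpha(q)=\chi(q-1),\qquad\beta(q)=\chi(q-2),$$

$$\psi(q)=2\int_q^\infty\chi(y-3)\,dy,\qquad\phi(q)=2\int_q^\infty\chi(y-25)\,dy.$$

These functions are nonnegative and nonincreasing, with $\psi\le8$ and $\phi\le52$. We have $\psi'=-2$ on $[0,3]$ and $\phi'=-2$ on $[0,25]$. On $[4,\infty)$, the functions $\alpha,\beta,\psi$ vanish together with their derivatives.

Take a complete binary tree of height $H\ge5$ with $N=2^H$ leaves. Number its nodes $1,\dots,2N-1$ in postorder: first the left subtree, then the right subtree, then the node itself. Write $h(a)$ for the height of node $a$, with leaves at height 0. Write $a^-$ and $a^+$ for its left and right children.

Reserve $2H+1$ disjoint blocks of coordinates of $\mathbb R^n$. The root has one block. At each smaller height, all left children share one block and all right children share another. Let $x^{[a]}$ be the block of node $a$. Give each node a *key* $u_a$, a nonnegative vector of norm 4 in its block, and set

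$$q_a(x)=\big\|2^{-h(a)/2}x^{[a]}-u_a\big\|^2.$$

We say that $x$ *hits* $a$ if $q_a(x)<4$. Abbreviate $\alpha_a=\alpha(q_a(x))$, and similarly $\beta_a,\psi_a,\phi_a$.

For a leaf, let $W_a=\phi_a$. For a node of height $h\ge1$, let $w_h=60(h+1)2^h$ and

$$\begin{aligned}Z_a&=W_{a^-}+\alpha_{a^-}\big(W_{a^+}+2^h\alpha_{a^+}\phi_a\big),\\ W_a&=2^h\psi_a+\beta_aw_h+(1-\beta_a)Z_a.\end{aligned}\tag{17}$$

Induction gives $0\le Z_a\le w_h$ and $0\le W_a\le w_h+8\cdot2^h$. The unscaled hard function is

$$U(x)=\tfrac12\|x\|^2+w_H+8N-W_{\rm root}(x).$$

**Lemma 2.** *The following statements hold for all choices of keys.*

*(a) $U(x)\ge\frac12\|x\|^2$ and $U(0)\le CHN$. The gradient of $U$ is $CH^2$-Lipschitz.*

*(b) For each $x$ and each block, there are a node $a$ using that block and a number $P\in[0,CH]$ such that this block of $\nabla U(x)$ equals*

$$x^{[a]}+P\big(x^{[a]}-2^{h(a)/2}u_a\big).$$

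*(c) If $x$ does not hit the root, then some block of $\nabla U(x)$ has norm at least 1.*

*(d) For each node $j$ there is a function $U_j$, depending only on $u_1,\dots,u_j$, such that $\nabla U_j(x)=\nabla U(x)$ whenever $x$ hits no node $a\ge j$. If $j$ is a leaf, there is a function $V_j$, depending only on $u_1,\dots,u_{j-1}$, with $\|\nabla U_j-\nabla V_j\|\le C_0$ everywhere. Here $C_0\ge1$ is absolute.*

*Proof.* (a) The value bounds follow from those on $W_a$. At height $h$, each of $\alpha_a,\beta_a,\psi_a,\phi_a$ has gradient norm at most $C2^{-h/2}$ and Hessian operator norm at most $C2^{-h}$. Let $G_h$ and $\Lambda_h$ be the suprema of the corresponding norms for $W_a$ at height $h$.

At a point where $q_{a^-}\ge2$, the factor $\alpha_{a^-}$ and its derivatives vanish, so $W_{a^+}$ contributes nothing. At a point where $q_{a^-}\le2$, the function $W_{a^-}$ has the derivatives of $2^{h-1}\psi_{a^-}$, or of $\phi_{a^-}$ if $a^-$ is a leaf. Thus the inductive bound is needed for only one child at each point, and its coefficient lies in $[0,1]$. The product rule gives

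$$G_h\le G_{h-1}+C(h+1)2^{h/2},\qquad\Lambda_h\le\Lambda_{h-1}+C2^{-h/2}G_{h-1}+C(h+1).$$

Hence $G_h\le C(h+1)2^{h/2}$ and $\Lambda_H\le CH^2$.

(b) Define multipliers by

$$\omega_{\rm root}=1,\qquad\omega_{a^-}=\omega_a(1-\beta_a),\qquad\omega_{a^+}=\omega_{a^-}\alpha_{a^-}.$$

Treat the $q_a$ as independent variables in (17), and put $P_a=-2^{1-h(a)}\,\partial W_{\rm root}/\partial q_a$. The variable $q_a$ enters through $W_a$ and through the factor $\alpha_a$ at its parent. Each resulting term of $P_a$ is $\omega_a$ times a number in $[0,CH]$. For the term containing $\beta'$, nonnegativity follows from $Z_a\le w_{h(a)}$. By the chain rule, node $a$ contributes $P_a(x^{[a]}-2^{h(a)/2}u_a)$ to $\nabla U$.

It remains to show that each block has at most one node with $\omega_a>0$. Call an internal node *open* if $\omega_a(1-\beta_a)>0$. Apart from the root, only children of open nodes have positive multipliers. Two siblings cannot both be open, because $\omega_{a^+}>0$ implies $q_{a^-}<2$, and hence $\beta_{a^-}=1$. By induction from the root, each height has at most one open node. Its two children use different blocks, which proves the claim.

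(c) Among the nodes with $\omega_a=1$ and $q_a>1$, choose one of least height. The root is such a node. We claim that $P_a\ge4$ or $q_a\ge25$.

Suppose that $q_a<25$. If $a$ is a leaf, then $\phi'=-2$ gives $P_a\ge4$. If $a$ is internal and $q_a\le3$, then $\psi'=-2$ gives the same. Otherwise $\beta_a=0$, so $\omega_{a^-}=1$, and minimality forces $q_{a^-}\le1$. Then $\omega_{a^+}=1$, and minimality forces $q_{a^+}\le1$. Both factors $\alpha$ in (17) therefore equal 1, and the term $2^h\phi_a$ gives $P_a\ge4$.

Since $\omega_a>0$, no other node contributes to this block. The norm of the block is at least

$$2^{h(a)/2}\big((1+P_a)\sqrt{q_a}-4\big)\ge1.$$

(d) Define $U_j$ by replacing $\alpha_a,\beta_a,\psi_a$ by zero for all $a\ge j$. This leaves the gradient unchanged at points that hit none of these nodes.

For $a\ge j$, the key $u_a$ now enters only through $\phi_a$. For every $a>1$, the term $\phi_a$ is multiplied by $\alpha_{a-1}$. Indeed, if $a$ is internal, then $a-1=a^+$. If $a$ is a leaf, then it is the first node of the right subtree of some node whose left child is $a-1$. Hence $U_j$ does not depend on keys after $u_j$.

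If $j$ is a leaf, then $U_j=V_j-\Pi_j\phi_j$, where $V_j$ and $\Pi_j$ depend only on earlier keys. The factor $\Pi_j$ is a product of functions $\alpha_a$, at most one for each height. Therefore $\|\nabla(\Pi_j\phi_j)\|\le C+C\sum_{h\ge0}2^{-h/2}\le C_0$. □

### B.2 The time needed to hit the root

Fix integers $M\ge16$ and $k\ge k'\ge1$. Each of the two leaf blocks consists of $k$ groups of $M$ coordinates. A leaf key has one entry $4/\sqrt k$ in each group, at an independent uniform position, and zeros elsewhere. The other blocks and keys are defined in the same way with $k'$ groups. All keys are independent. The construction fits in $\mathbb R^n$ if $(2H+1)kM\le n$.

Two independent leaf keys are at distance less than 4 only if they agree in more than $k/2$ groups. This has probability at most $2^kM^{-k/2}\le M^{-k/4}$. Two keys hit by the same point are at distance less than 4. Taking square roots, we obtain for every fixed $x$

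$$\mathbb P(x\text{ hits }a)\le\begin{cases}M^{-k/8}&\text{if }a\text{ is a leaf},\\ M^{-k'/8}&\text{for every }a.\end{cases}\tag{18}$$

The next proof combines Lemma 2(d) with the standard relative-entropy method for noisy oracles; see Raginsky & Rakhlin (2011).

**Lemma 3.** *Let an algorithm observe $\nabla U$ with independent $N(0,\sigma_0^2I)$ noise. Put*

$$J=\Big\lfloor\frac{\sigma_0^2k\log M}{32C_0^2}\Big\rfloor,\qquad T_0=\frac{N(J+1)}4,$$

*and suppose that*

$$16NT_0\le M^{k'/16}.\tag{19}$$

*Then, with probability at least $3/4$, none of its first $T_0$ queries hits the root.*

*Proof.* Extend the algorithm arbitrarily so that it never stops. We run it against a substitute oracle with a counter $j$, initially 1. On receiving $x$, this oracle first increases $j$ by one if $x$ hits node $j$. It then returns $\nabla U_j(x)$ plus noise, where $U_{2N}=U$. *Stage $j$* consists of the queries received while the counter equals $j$.

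Call a query in stage $j$ *lucky* if it hits a node $a>j$. That query and its history are determined by $u_1,\dots,u_j$, the noise and the algorithm's random seed. The later keys therefore retain their original distribution. By (18) and (19), the probability of a lucky query among the first $T_0$ is at most $2NT_0M^{-k'/8}\le1/8$. Until a lucky query occurs, Lemma 2(d) shows that the substitute and true oracles give the same answers when they use the same noise.

Let $j$ be a leaf. Condition on $u_1,\dots,u_{j-1}$ and on the history up to the moment when the counter becomes $j$. We claim that stage $j$ has more than $J$ queries with conditional probability at least $1/2$. This is immediate if $J=0$, so assume $J\ge1$ and put $I=(k/8)\log M$.

The first $J$ queries of the stage depend on at most $J$ answers computed from $U_j$. Let $\mathsf P$ be the joint law of $u_j$ and these queries and answers, stopped at the first hit of $j$. Let $\mathsf Q$ be the corresponding law when $V_j$ replaces $U_j$. By the chain rule for relative entropy,

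$$\operatorname{KL}(\mathsf P\,\|\,\mathsf Q)\le\frac{JC_0^2}{2\sigma_0^2}\le\frac I8.$$

Under $\mathsf Q$, the answers do not depend on $u_j$. By (18), $\mathsf Q(\text{hit})\le Je^{-I}$. Condition (19) gives $J\le e^{I/2}$ and $\log2\le I/8$. The data-processing inequality now yields

$$\mathsf P(\text{hit})\le\frac{\operatorname{KL}(\mathsf P\,\|\,\mathsf Q)+\log2}{\log(e^I/J)}\le\frac{I/4}{I/2}=\frac12,$$

as claimed.

Call a leaf stage *long* if it has more than $J$ queries or is never reached. The number of long stages stochastically dominates a binomial variable with parameters $N$ and $1/2$. By Hoeffding's inequality, it exceeds $N/4$ except with probability $e^{-N/8}<1/8$. In that case, completing all leaf stages takes more than $T_0$ queries, and only a lucky query could hit the root sooner. □

### B.3 Scaling to the two problems

Choose a large absolute constant $C_1$, then a small one $c_1\le1$, and finally the constant $C$ of Theorem 3 large in terms of both. Let $H$ be the largest integer with $N=2^H\le c_1K/\ell^\nu$. The hypotheses give $5\le H\le2\ell$.

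Let $L_0$ be an absolute multiple of $H^2$ that bounds both the Lipschitz constant in Lemma 2(a) and every $1+P$ in Lemma 2(b). Define

$$\lambda=\frac L{L_0},\qquad f_0(x)=\frac{4\varepsilon^2}\lambda\,U\Big(\frac{\lambda x}{2\varepsilon}\Big),\qquad\sigma_0=\frac\sigma{2\varepsilon}.$$

Then $\nabla f_0$ is $L$-Lipschitz, $f_0(x)\ge\frac\lambda2\|x\|^2$, and $f_0(0)\le CH^3N\Delta/K\le\Delta/2$. Observing $\nabla f_0$ with noise level $\sigma$ is equivalent to observing $\nabla U$ with noise level $\sigma_0$. Unless $\lambda x/(2\varepsilon)$ hits the root, some block of $\nabla f_0(x)$ has norm at least $2\varepsilon$.

By Lemma 2(b), the point $y=x-\nabla f_0(x)/L$ has blocks

$$y^{[a]}=\Big(1-\frac{1+P}{L_0}\Big)x^{[a]}+\frac{2\varepsilon P}L\,2^{h(a)/2}u_a.\tag{20}$$

Outside the blocks, $y_j=(1-1/L_0)x_j$.

**The constraint.** Let $f=f_0$ and $Q=(LR/\varepsilon)^2$. Since $\Delta\le LR^2$, we have $Q\ge K$. Take

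$$k'=\lceil C_1\ell\rceil,\qquad k=\Big\lfloor\min\Big\{\frac{c_1Q}{\ell^6},\frac n{16(2H+1)}\Big\}\Big\rfloor,\qquad M=\Big\lfloor\frac n{(2H+1)k}\Big\rfloor.$$

The hypotheses ensure $k\ge k'$ and $M\ge16$. Since $N,\sigma_0\le e^\ell$ and $k\le e^{2\ell}$, we have $16NT_0\le8e^{6\ell}\log M$. Thus (19) holds for large $C_1$.

The keys have $\ell_1$ norms $4\sqrt k$ and $4\sqrt{k'}$. For $\|x\|_1\le R$, summing (20) over the blocks gives

$$\|y\|_1\le\Big(1-\frac1{L_0}\Big)R+\frac{C\varepsilon H}L\big(\sqrt k+\sqrt{Nk'}\big).$$

Both $k$ and $Nk'$ are at most $2c_1C_1Q/\ell^6$. For small $c_1$, the last term is therefore at most $R/L_0$. Hence $y$ is feasible, and $\mathcal G(x)=\nabla f_0(x)$ on the entire ball.

We also have

$$k\log M\ge c\,n_{\rm eff}/\ell^7.\tag{21}$$

If the second entry attains the minimum defining $k$, this follows from $k\ge cn/\ell$. Otherwise $k\ge cQ/\ell^6$, and $\log(2n)\le\log M+C\ell\le C\ell\log M$.

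**The penalty.** Take

$$M=16,\qquad k=k'=\Big\lfloor\frac{\min\{n,s/L_0\}}{16(2H+1)}\Big\rfloor.$$

The hypotheses give $k\ge C_1\ell$. Since $16NT_0\le8e^{4\ell}k$, condition (19) holds for large $C_1$. Moreover,

$$k\log M\ge c\,n_{\rm eff}/\ell^3.\tag{22}$$

Let the blocks occupy the first $d=16(2H+1)k$ coordinates, and define

$$f(x)=f_0(x)-\mu\sum_{j\le d}x_j+\frac{\mu^2d}{2\lambda}.$$

Completing the square shows that $f\ge0$, and $d\le s/L_0$ gives $F(0)\le\Delta$. The added linear term is known, so it reveals nothing about the keys.

For $j\le d$ we have $x_j^+=\operatorname{soft}_{\mu/L}(y_j+\mu/L)\ge y_j$, with equality if $y_j\ge0$. If $y_j<0$, then (20) and the nonnegativity of the keys give $x_j\le y_j$. In both cases $|x_j^+-x_j|\ge|y_j-x_j|$. Each block of $\mathcal G(x)$ is therefore at least as long as the corresponding block of $\nabla f_0(x)$.

**Conclusion.** In both problems, an $\varepsilon$-stationary point must hit the root after rescaling. By (21) and (22),

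$$T_0\ge cN(1+\sigma_0^2k\log M)\ge\frac c{\ell^{2\nu}}K\Big(1+\frac{\sigma^2n_{\rm eff}}{\varepsilon^2}\Big).$$

Count the output as query $T+1$. If $T\le T_0/2$, then $T+1\le T_0$, and Lemma 3 shows that the algorithm fails with probability at least $3/4$ on average over the keys. Some fixed choice of keys therefore has the same property. □

## C Appendix: Proof of Proposition 1

Write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$. With $\chi$ as in Appendix B, let

$$\varphi(y)=2\int_{-\infty}^y\chi(w^2-1)\,dw,\qquad f(y,z)=6-\varphi(y)\,\chi(\|z\|^2-1).$$

Start from $y_0=0$ and $z_0=(2,0,\dots,0)$. The noise is standard Gaussian on $z$ and zero on $y$. Then $f\ge0$ and $F(x_0)\le8$. For an absolute constant $L\ge3$, the gradient is $L$-Lipschitz and $\nabla_zf=\vartheta(x)z$ with $0\le\vartheta(x)\le L$.

The component of $\mathcal G$ corresponding to $z_j$ has magnitude at least $\min\{L|z_j|,1\}$. Hence $\|\mathcal G(x)\|<1$ implies $\|z\|<1$. At such a point, $y^+=\operatorname{soft}_{1/L}(y+\varphi'(y)/L)$, which is at least $y+1/L$ whenever $y\le1$. Thus $\|\mathcal G(x)\|<1$ requires $y>1$.

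The iterates (7) satisfy

$$0\le y_{t+1}\le y_t+2\eta_t\,1_{\{\|z_t\|^2<2\}},$$

and the indicator vanishes at $t=0$. For $t\ge1$, the coordinates of $z_t$ are independent given $x_{t-1}$. Each has magnitude at least $\eta_{t-1}$ with probability at least $\mathbb P(|N(0,1)|\ge2)>1/25$. By Hoeffding's inequality,

$$\|z_t\|^2\ge\eta_{t-1}^2(n-1)/50$$

except with probability $e^{-(n-1)/1250}$. When this bound holds, $\|z_t\|^2<2$ implies $\eta_t\le\eta_{t-1}<10/\sqrt{n-1}$. A union bound gives $y_t\le20t/\sqrt{n-1}\le1$ for all $t\le\sqrt{n-1}/20$, with the stated probability. □
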